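# A Counting Proof of the Sign Theorem for the Second-Order Cone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov subspace method of Zhang, Yang, Shen and Li for the second-order cone linear complementarity problem rests on a theorem describing the zeros, the signs and the pole of a rational function $h(s)$ for $s>0$. The theorem assumes that the matrix $M$ has the globally uniquely solvable (GUS) property and that the vector $q$ lies outside one exceptional hyperplane. Its proof uses a structure theory of GUS matrices from earlier papers. We prove the theorem, under the same assumptions, directly from the definition of GUS. Uniqueness allows the problems for $q$ and $-q$ at most one multiplier each in $[0,\infty]$, while the intermediate value theorem produces a multiplier on each side of the pole. This count determines the whole sign pattern. All the spectral facts needed are proved here from uniqueness.

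**Key words.** Second-order cone, linear complementarity problem, SOCLCP, GUS property, rational function

**AMS subject classifications.** 90C33, 15A22, 65K05

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The *second-order cone linear complementarity problem* (SOCLCP) asks for $x$ such that

$$x\in\mathbb K,\qquad Mx+q\in\mathbb K,\qquad x^\top(Mx+q)=0,\tag{1.1}$$

where $\mathbb K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|_2\le x_1\}$. Put $J=\operatorname{diag}(1,-1,\dots,-1)$ and

$$M_s=M-sJ,\qquad x(s)=-M_s^{-1}q,\qquad h(s)=x(s)^\top Jx(s).\tag{1.2}$$

Suppose that $M$ has the *GUS property*, that is, (1.1) has a unique solution for every $q$. Then $M_s$ is singular for exactly one $s=\tau\ge0$. For $q$ outside the range of $M_\tau$, Zhang, Yang, Shen and Li [9, Theorem 5.1] determined the sign of $h$ on $(0,\infty)$ and showed that $h(s)\to+\infty$ as $s\to\tau$. This is the main theorem of their analysis, and it tells their algorithm which zero to compute.

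Their proof relies on results of Yang and Yuan [5] and of Zhang and Yang [7, 8], which are collected without proof in [9, Theorem 2.2]:

1. the existence and uniqueness of $\tau$, with a one-dimensional eigenspace that meets the interior of $\mathbb K$;
2. a corresponding interior eigenvector of $M^\top J$;
3. the strict nesting of the cones $M_s\mathbb K$ on either side of $\tau$, including the limiting cones at $0$ and $\infty$;
4. a rule that decides on which side of $\tau$ the multiplier of the solution lies.

From these they derive a sign lemma and then treat each location of $q$ separately. Related work concerns symmetric positive definite matrices [2, 4] and the solvability of pseudomonotone problems [6]. We know of no other proof of the theorem for general GUS matrices.

The proof below does not use items 2–4, and it proves item 1 in a few lines. All locations of $q$ are handled by one count. Apart from elementary linear algebra, we use only the intermediate value theorem and the fact that a pole of a rational function has finite order.

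Two ideas come from [9]. The problem for $-q$ appears there, in the last case of the proof, to produce a second zero by means of item 4. We use it instead to bound the number of multipliers, with $0$ and $\infty$ counted, and this bound replaces the cone geometry. The explanation of the limit $+\infty$, that $x(s)$ blows up along a null vector of $M_\tau$, is also theirs. Other borrowed devices are credited where they occur.

Section 2 draws the consequences of uniqueness, and section 3 expresses multipliers in terms of $h$. Section 4 proves the main theorem and then treats the exceptional hyperplane. Section 5 concludes.

**Notation.** We write $\mathrm{SOL}(q)$ for the solution set of (1.1), $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, and $e_1$ for the first coordinate vector. The boundary and interior of $\mathbb K$ are $\partial\mathbb K$ and $\operatorname{int}\mathbb K$, and $\pm S$ means $S\cup(-S)$. Clearly $J\mathbb K=\mathbb K$. Since $x^\top Jx=x_1^2-\|x_2\|_2^2$,

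$$x^\top Jx\ge0\iff x\in\pm\mathbb K,\qquad x^\top Jx=0\iff x\in\pm\partial\mathbb K.\tag{1.3}$$

Since $M_sJ=MJ-sI$, the matrix $M_s$ is singular exactly when $s$ is an eigenvalue of $MJ$.

## 2 Basic consequences of uniqueness

The following definition puts the three familiar types of solution [7, 8] on one scale.

**Definition 2.1.** We call $s\in[0,\infty]$ a *multiplier* of $q$ if

$$q\in\begin{cases}-M\mathbb K,& s=0,\\ -M_s\,\partial\mathbb K,&0<s<\infty,\\ \mathbb K,& s=\infty.\end{cases}$$

**Lemma 2.1.** *Suppose $M$ has the GUS property.*

(i) *If $s=0$ and $x\in\mathbb K$, or if $0<s<\infty$ and $x\in\partial\mathbb K$, then $x\in\mathrm{SOL}(-M_sx)$.*

(ii) *A nonzero vector has at most one multiplier.*

*Proof.* (i) For $q=-M_sx$ we have $Mx+q=sJx\in\mathbb K$ and $x^\top(Mx+q)=s\,x^\top Jx=0$.

(ii) Let $q\ne0$. The multiplier $\infty$ gives the solution $x=0$. By (i), a finite multiplier $s$ gives a solution $x\neq0$ with $Mx+q=sJx$. Thus the unique solution determines the multiplier. □

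A multiplier of $q$ in $(0,\infty)$ is the number called $s_*$ in [9].

**Lemma 2.2.** *Suppose $M$ has the GUS property. Then $M_s$ is singular for exactly one $s=\tau$ in $[0,\infty)$. Moreover,*

(i) *$\tau>0$, and $\mathcal N(M_\tau)$ is spanned by a vector $w\in\operatorname{int}\mathbb K$;*

(ii) *$\tau$ is a multiplier of $q$ if and only if $q\in\mathcal R(M_\tau)$.*

*Proof.* *Existence.* Suppose $M_s$ is nonsingular for all $s\ge0$. Then the path $y(s)=-M_s^{-1}e_1$ is continuous on $[0,\infty)$. It lies in $\operatorname{int}\mathbb K$ for large $s$, because $sy(s)=(J-M/s)^{-1}e_1\to e_1$. The vector $e_1$ has the multiplier $\infty$, and hence no other. So $y(0)\notin\mathbb K$, and $y(s)\notin\partial\mathbb K$ for $s>0$. The path therefore enters $\mathbb K$ without meeting its boundary, which is impossible.

Now let $\tau\ge0$ be any value for which $M_\tau$ is singular. We prove (i) and (ii) for it, and then uniqueness.

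(i) Let $M_\tau z=0$ with $z\ne0$. If $\tau=0$, then for small $\varepsilon>0$ both $e_1$ and $e_1+\varepsilon z$ belong to $\mathrm{SOL}(-Me_1)$. Hence $\tau>0$.

Suppose that $\rho:=\|z_2\|_2\ge|z_1|$. Then $\rho>0$, and

$$z=a_+-a_-,\qquad a_\pm=\frac{\rho\pm z_1}{2}\begin{bmatrix}1\\ \pm z_2/\rho\end{bmatrix}\in\partial\mathbb K.\tag{2.1}$$

By Lemma 2.1(i), $a_+$ and $a_-$ are two different solutions for $q=-M_\tau a_+=-M_\tau a_-$, a contradiction. So every nonzero null vector lies in $\pm\operatorname{int}\mathbb K$. In particular $z\mapsto z_1$ is injective on $\mathcal N(M_\tau)$, which is therefore a line.

(ii) Let $q=-M_\tau u$. The point $u+\lambda w$ is in $\mathbb K$ for large positive $\lambda$ and outside $\mathbb K$ for large negative $\lambda$. So it is on $\partial\mathbb K$ for some $\lambda$, and $q=-M_\tau(u+\lambda w)$ has the multiplier $\tau$. The converse holds by definition.

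*Uniqueness.* Suppose $M_{\tau'}$ is singular with $0\le\tau'\ne\tau$. By (i) it has a null vector $w'\in\operatorname{int}\mathbb K$, and $M_\tau w'=(\tau'-\tau)Jw'$. Thus the nonzero vector $Jw'$ lies in both $\mathcal R(M_\tau)$ and $\mathbb K$. It has the two multipliers $\tau$ and $\infty$, contrary to Lemma 2.1(ii). □

**Remark 2.1.** The facts in Lemma 2.2 are known from [5, 7, 8], as summarized in [9, Theorem 2.2], and individual steps above may have counterparts in those papers. Formula (2.1) is the standard spectral decomposition for $\mathbb K$; see [1]. Moving along a null vector until the boundary is reached is the usual device for the hard case of the trust-region subproblem [3].

## 3 Read the multipliers from $h(s)$

Fix $q\neq0$, and let

$$\Sigma=\{s\in[0,\infty]:\ s\text{ is a multiplier of }q\text{ or of }-q\}.$$

Under the GUS property, $\Sigma$ has at most two elements by Lemma 2.1(ii). By Lemma 2.2, the rational functions $x(s)$ and $h(s)$ are continuous on $[0,\infty)\setminus\{\tau\}$.

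**Lemma 3.1.** *Suppose $M$ has the GUS property and $q\ne0$.*

(i) *For $s\in(0,\infty)\setminus\{\tau\}$, we have $s\in\Sigma$ if and only if $h(s)=0$.*

(ii) *$0\in\Sigma$ if and only if $h(0)\ge0$.*

(iii) *$\infty\in\Sigma$ if and only if $\lim_{s\to\infty}s^2h(s)\ge0$.*

*Proof.* The three memberships mean $x(s)\in\pm\partial\mathbb K$, $x(0)\in\pm\mathbb K$ and $q\in\pm\mathbb K$, respectively. Also $sx(s)=(J-M/s)^{-1}q\to Jq$, so $s^2h(s)\to q^\top Jq$. Now apply (1.3). □

## 4 Determine the curve of $h(s)$

### 4.1 The generic case $q\notin\mathcal R(M_\tau)$

Parts (1) and (3) of the next theorem make up [9, Theorem 5.1]. Part (2) is a single sign rule that contains all its cases.

**Table 4.1.** The five locations of $q\notin\mathcal R(M_\tau)$, numbered as in [9].

| case | location of $q$ | solution, or sign of $h$ |
|---|---|---|
| 1 | $q\in\mathbb K$ | the solution is $0$ |
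| 2 | $q\in-M\mathbb K$ | the solution is $-M^{-1}q$ |
| 3 | $q\in(-\mathbb K)\setminus(-M\mathbb K)$ | negative on $(0,s_*)$; zero at $s_*$; positive on $(s_*,\tau)\cup(\tau,\infty)$ |
| 4 | $q\in M\mathbb K\setminus\mathbb K$ | positive on $(0,\tau)\cup(\tau,s_*)$; zero at $s_*$; negative on $(s_*,\infty)$ |
| 5 | $q\notin(\pm\mathbb K)\cup(\pm M\mathbb K)$ | negative on $(0,\alpha)\cup(\beta,\infty)$; zero at $\alpha$ and $\beta$; positive on $(\alpha,\tau)\cup(\tau,\beta)$ |

**Theorem 4.1.** *Suppose $M$ has the GUS property and $q\notin\mathcal R(M_\tau)$.*

(1) *$\lim_{s\to\tau}h(s)=+\infty$, and $\tau$ is the only pole of $h$ in $[0,\infty)$.*

(2) *The vectors $q$ and $-q$ have exactly one multiplier each. Written in increasing order as $\alpha,\beta$, these satisfy $0\le\alpha<\tau<\beta\le\infty$. For $s\in(0,\infty)\setminus\{\tau\}$,*

$$h(s)\ \begin{cases}>0,&\alpha<s<\beta,\\ =0,& s=\alpha\text{ or }s=\beta,\\ <0,& s<\alpha\text{ or }s>\beta.\end{cases}\tag{4.1}$$

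(3) *Let $s_*$ be the multiplier of $q$. Exactly one case of Table 4.1 occurs, and its conclusion holds. In cases 3 and 4, $s_*$ is the only positive zero of $h$. In case 5 there are exactly two positive zeros, and $s_*$ is one of them. In cases 3–5 the solution of (1.1) is $x(s_*)$.*

*Proof.* (1) By Lemma 2.2, no point of $[0,\infty)$ other than $\tau$ can be a pole. If $x(s)$ had no pole at $\tau$, letting $s\to\tau$ in $M_sx(s)=-q$ would give $q\in\mathcal R(M_\tau)$. Hence, for some integer $k\ge1$,

$$z:=\lim_{s\to\tau}(s-\tau)^kx(s)\quad\text{exists and is nonzero.}\tag{4.2}$$

Multiplying $M_sx(s)=-q$ by $(s-\tau)^k$ and letting $s\to\tau$ gives $M_\tau z=0$. By Lemma 2.2(i),

$$\lim_{s\to\tau}(s-\tau)^{2k}h(s)=z^\top Jz>0,$$

and so $h(s)\to+\infty$.

(2) We use Lemma 3.1 throughout. By (1), $h$ is positive near $\tau$ on both sides. If $h$ has a zero in $(0,\tau)$, that zero belongs to $\Sigma$. If it has none, then $h>0$ on $(0,\tau)$, so $h(0)\ge0$ and $0\in\Sigma$. Either way, $\Sigma$ contains some $\alpha\in[0,\tau)$.

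Likewise, either $h$ has a zero in $(\tau,\infty)$, or $h>0$ there and $\infty\in\Sigma$. So $\Sigma$ contains some $\beta\in(\tau,\infty]$.

But $q$ and $-q$ have at most one multiplier each. Therefore each has exactly one, and $\Sigma=\{\alpha,\beta\}$.

The positive zeros of $h$ are thus exactly those of $\alpha,\beta$ that lie in $(0,\infty)$. In particular, $h$ stays positive on $(\alpha,\tau)$ and on $(\tau,\beta)$. If $\alpha>0$, then $0\notin\Sigma$, so $h(0)<0$ and hence $h<0$ on $[0,\alpha)$. If $\beta<\infty$, then $\infty\notin\Sigma$, so $h$ is negative for large $s$ and hence on $(\beta,\infty)$. This proves (4.1).

(3) Cases 1 and 2 say that $s_*=\infty$ and $s_*=0$, and the listed vectors then solve (1.1). Let $s'$ be the multiplier of $-q$. Since $s'\ne s_*$, cases 3, 4 and 5 say that $0<s_*<\infty$ and that, respectively,

$$s'=\infty,\qquad s'=0,\qquad 0<s'<\infty.$$

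So exactly one case occurs, and the last three rows of the table are (4.1) with $\{\alpha,\beta\}=\{s_*,s'\}$. In these rows $x(s_*)\in\partial\mathbb K$, so $x(s_*)$ solves (1.1) by Lemma 2.1(i). □

### 4.2 The exceptional case $q\in\mathcal R(M_\tau)$

The proof of the main theorem is now complete. The same lemmas also give its two companions, [9, Theorems 5.2 and 5.3]. The second is stated there under the extra hypothesis that $\tau$ is an algebraically simple eigenvalue, which we do not need to assume. We exclude $q=0$, for which $h\equiv0$.

**Theorem 4.2.** *Suppose $M$ has the GUS property and $0\ne q\in\mathcal R(M_\tau)$. Then $h(s)<0$ for all $s\in[0,\infty)\setminus\{\tau\}$, and $h$ extends analytically across $\tau$.*

*Proof.* By Lemmas 2.1(ii) and 2.2(ii), $\Sigma=\{\tau\}$. By Lemma 3.1, $h$ is negative at $0$ and for large $s$, and it has no zero in $(0,\tau)\cup(\tau,\infty)$. This gives the sign.

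Suppose $x(s)$ has a pole at $\tau$, and define $z$ by (4.2). As before, $z$ is a nonzero multiple of $w$. The identity

$$(s-\tau)Jx(s)=M_\tau x(s)+q$$

shows that $Jx(s)\in\mathcal R(M_\tau)$ for $0<s\ne\tau$. Hence $Jz$, and with it $Jw$, lies in $\mathcal R(M_\tau)$. Then $Jw$ has the two multipliers $\tau$ and $\infty$, a contradiction. So neither $x(s)$ nor $h(s)$ has a pole at $\tau$. □

**Remark 4.1.** The nesting of cones, on which the sign lemma of [9] is based, now follows as a consequence. Let $M$ have the GUS property, and let $0<t<s<\tau$ or $\tau<s<t<\infty$. Take $y\in\mathbb K\setminus\{0\}$ and $q=-M_ty$. Then $x(t)=y$ and $h(t)\ge0$, so $q\notin\mathcal R(M_\tau)$ by Theorem 4.2.

By (4.1), $h>0$ strictly between $t$ and $\tau$. The first entry of $x(\cdot)$ cannot vanish there, and it is positive at $t$. Hence $x(s)\in\operatorname{int}\mathbb K$. Since $M_ty=M_sx(s)$, we obtain $M_t\mathbb K\setminus\{0\}\subset\operatorname{int}(M_s\mathbb K)$.

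## 5 Concluding remarks

For a GUS matrix $M$ and $q\notin\mathcal R(M_\tau)$, the sign of $h$ follows from a count: $q$ and $-q$ have at most two multipliers between them, and each side of the pole requires one. Allowing the values $0$ and $\infty$ turns the five cases of [9] into the single rule (4.1).

The proofs use only that (1.1) has *at most* one solution for every $q$. Existence is a by-product, supplied by Lemma 2.2(ii) for $q\in\mathcal R(M_\tau)$ and by Theorem 4.1(2) otherwise. The argument is specific to a single cone, because it depends on the multiplier being one scalar.

## References

[1] M. Fukushima, Z.-Q. Luo, and P. Tseng. Smoothing functions for second-order-cone complementarity problems. *SIAM J. Optim.*, 12:436–460, 2002.

[2] Y. Lin, X. Wang, and L.-H. Zhang. Solving symmetric and positive definite second-order cone linear complementarity problem by a rational Krylov subspace method. arXiv preprint, 2020.

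[3] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4:553–572, 1983.

[4] X. Wang, X. Li, L.-H. Zhang, and R.-C. Li. An efficient numerical method for the symmetric positive definite second-order cone linear complementarity problem. *J. Sci. Comput.*, 79:1608–1629, 2019.

[5] W. H. Yang and X. M. Yuan. The GUS-property of second-order cone linear complementarity problems. *Math. Programming*, 141:295–317, 2013.

[6] W. H. Yang, L.-H. Zhang, and C. Shen. Solution analysis for the pseudomonotone second-order cone linear complementarity problem. Preprint, Optimization Online, 2014.

[7] L.-H. Zhang and W. H. Yang. An efficient algorithm for second-order cone linear complementarity problems. *Math. Comp.*, 83:1701–1726, 2014.

[8] L.-H. Zhang and W. H. Yang. An efficient matrix splitting method for the second-order cone complementarity problem. *SIAM J. Optim.*, 24:1178–1205, 2014.

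[9] L.-H. Zhang, W. H. Yang, C. Shen, and R.-C. Li. A Krylov subspace method for large scale second order cone linear complementarity problem. Technical Report 2014-19, Department of Mathematics, University of Texas at Arlington, 2014. Journal version in *SIAM J. Sci. Comput.*, 37, 2015. Theorem numbers refer to the report.
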